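# Reading a Model from Its Population Curve: The Identifiability of Relational Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of a relational model can be recovered from the probability of one query as a function of population size, when nothing is observed about any individual. For the simplest Markov logic network this curve reveals only two numbers. For single-parent relational logistic regression we show that it reveals the whole model. First we prove that, when the bias is non-zero, any tail of the curve determines the bias and the entire distribution of an individual's weight, assuming only that the weight is bounded. Second we classify all models with zero bias that share a curve. For a Boolean parent, a non-constant curve can be ambiguous only at the phase transition of a corresponding Markov logic network. Third we determine which models are insensitive to population size, and show that boundedness cannot be weakened to having finite moments.

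## 1 Introduction

A relational probabilistic model gives a query a probability at every population size. Poole et al. [2012] plot this probability for a Boolean variable $Q$ that aggregates an unobserved property $R(x)$ over all individuals $x$. For their Markov logic network the plot is a sigmoid. For relational logistic regression it need not even be monotonic. We call this plot the **population curve**, and ask whether it determines the model.

The question comes up in several ways:

- A data set may record only the size and the outcome of each group, such as how many friends a person has and whether that person is happy. We would like to know what such data can say about the friends.
- Models with different weights and priors might agree on the query at all large sizes. They might still disagree on small populations, or once some individuals are observed.
- We may want a prediction that ignores the population size, and so need to know which models have a flat curve.

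Earlier work goes from the model to its behaviour. It covers decision thresholds [Kazemi et al., 2014], extrapolation [Poole et al., 2014], representability of aggregators [Buchman and Poole, 2015], projectivity [Jaeger and Schulte, 2018] and weight scaling [Weitkämper, 2021]. We know of no result in the opposite direction. Variation in group size is used to identify peer effects [Davezies et al., 2009], but there the individuals are observed.

The closest theorem we know concerns a random walk $S_n$. Kwaśnicki [2020], settling a conjecture of Chaumont and Doney [2020], proved that the distributions of $\max(S_n,0)$ determine the step distribution whenever a step can be positive. That theorem needs no tail assumption, but uses a whole distribution for each $n$. We assume bounded steps and use one number for each large $n$.

Below, we first give examples of shared curves and state the classification. We then write the curve as a contour integral, extract from it the residues of a meromorphic function, and recover the model from those residues. We end with consequences and with a counterexample for unbounded weights.

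## 2 Basic Definitions

The population is $A_1,\dots,A_n$. The parents $R(A_i)$ are independent with a common prior, on any range. Each value of $R$ has a weight, given by a bounded measurable function $w$, and $w_0$ is the **bias**. In **relational logistic regression (RLR)**,

$$P(q\mid R(A_1),\dots,R(A_n))=\operatorname{sigmoid}\Big(w_0+\sum_i w(R(A_i))\Big).$$

Let $X_i=w(R(A_i))$, so the $X_i$ are independent copies of a bounded random variable $X$. The Boolean model of Poole et al. [2012] has $X=w_1$ with probability $p_r$ and $X=w_2$ otherwise.

A **model** consists of $w_0$ and the distribution of $X$. If $R$ has finitely many values with distinct weights, this is the same as giving all the weights and the prior, up to renaming the values. The **population curve** is

$$P_n=\mathbb E\,\operatorname{sigmoid}(w_0+X_1+\dots+X_n),\qquad n=0,1,2,\dots$$

We write

$$a=e^{w_0},\qquad M(s)=\mathbb E\,e^{sX}.$$

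The function $M$ is entire and $|M(s)|\le M(\operatorname{Re}s)$. It is strictly convex on $\mathbb R$ unless $X\equiv0$. Its values at all large integers determine the distribution of $X$, by the Weierstrass approximation theorem applied to $e^X$. We call $M$ **symmetric about** $m$ if $M(2m-s)=M(s)$ for all $s$.

Quantities belonging to a second model carry a tilde. **Negating** a model replaces $(w_0,X)$ by $(-w_0,-X)$, and $P_n$ by $1-P_n$.

An **exponential sum** is a finite sum $\sum_i c_iz_i^n$ with non-zero coefficients and distinct **bases** $z_i>0$. Unless it is empty, it is asymptotic to the term with the largest base.

## 3 Models that Share a Curve

### 3.1 Markov Logic Networks

**Example 1.** Consider the Markov logic network (MLN) with a factor $e^{w_0}$ on $q$, a factor $e^{w(R(A_i))}$ for each individual when $q$ holds, and the prior of each $R(A_i)$ as a further factor. It has the same conditional probability for $q$ as the RLR model. Summing out the individuals gives

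$$P(q)=\operatorname{sigmoid}(w_0+n\log M(1)). \tag{1}$$

However many values $R$ has, this curve reveals only $w_0$ and $M(1)$. The phase transition described by Poole et al. [2012] is at $M(1)=1$. Exchanging the roles of $q$ and $\neg q$ gives an MLN with its transition at $M(-1)=1$.

### 3.2 Relational Logistic Regression

If $w_0=0$ and $X$ has the same distribution as $-X$, then $P_n=1/2$ for all $n$. One might guess that nothing else is ever lost.

**Conjecture 1.** *A non-constant population curve determines the RLR model.*

This fails in two different ways.

**Example 2.** Let $w_0=\tilde w_0=0$. Let $e^X$ take the values $2,\frac13$ with probabilities $\frac25,\frac35$. Let $e^{\tilde X}$ take the values $\frac12,3$ with probabilities $\frac45,\frac15$. Both curves begin $\frac12,\frac5{12},\frac{89}{250}$, and they agree for all $n$. Here $\tilde M(s)=M(1-s)$.

**Example 3.** Again take zero biases. Let $e^X$ take the values $2,\frac12$ with probabilities $\frac15,\frac45$. Let $e^{\tilde X}$ take the values $3,1,\frac13$ with probabilities $\frac1{20},\frac12,\frac9{20}$. Both curves equal $\frac12(\frac45)^n$. Here $M$ and $\tilde M$ are both symmetric about $1$.

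Our main result is that these two mechanisms account for every failure.

**Proposition 1.** *For two RLR models with bounded weights, the following are equivalent:*

*(a) $P_n=\tilde P_n$ for all sufficiently large $n$.*

*(b) $P_n=\tilde P_n$ for all $n\ge0$.*

*(c) The models are equal, or $w_0=\tilde w_0=0$ and there is an integer $c$ such that $M(k)=\tilde M(k)$ for all integers $k$ from $0$ to $c$, and either*

- *$c$ is odd and $\tilde M(s)=M(c-s)$ for all $s$, or*
- *$c$ is even and $M$ and $\tilde M$ are both symmetric about $c/2$.*

*In particular, a model with $w_0\ne0$ is determined, among all models with bounded weights, by any tail of its curve.*

The integer $c$ may be negative or zero. We prove (c) ⇒ (b) in Section 4 and (a) ⇒ (c) in Section 5. The implication (b) ⇒ (a) is trivial.

## 4 Representing the Curve

We start from the classical Mellin formula

$$\operatorname{sigmoid}(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\frac{\pi e^{sy}}{\sin\pi s}\,ds .$$

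For real $u$, define

$$K(s)=\frac{\pi a^s}{\sin \pi s},\qquad I_n(u)=\frac1{2\pi i}\int_{\operatorname{Re}s=u}K(s)M(s)^n\,ds,$$

taking the principal value when $u$ is an integer. In vertical strips $K$ decays like $e^{-\pi|\operatorname{Im}s|}$, and its residue at an integer $k$ is $(-a)^k$. Fubini's theorem gives $P_n=I_n(1/2)$. Moving the line of integration gives

$$P_n=I_n(u)+\sum_{k\in\mathbb Z}e_k(u)(-a)^kM(k)^n,\qquad e_k(u)=\frac{\operatorname{sgn}(k-u)-\operatorname{sgn}(k-\frac12)}2 . \tag{2}$$

Only the integers between $1/2$ and $u$ contribute to the sum.

When $a=1$ we have $K(c-s)=(-1)^{c+1}K(s)$ for every integer $c$. If also $M$ is symmetric about an integer $m$, the substitution $s\mapsto 2m-s$ shows that $I_n(m)=0$. Hence

$$P_n=\sum_k e_k(m)(-1)^kM(k)^n. \tag{3}$$

*Proof of (c) ⇒ (b).* Suppose the models differ, and use (2) with $u=c/2$. The finite sums agree by hypothesis. For even $c$ both integrals vanish. For odd $c$, the substitution $s\mapsto c-s$ turns one integral into the other. □

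## 5 Recovering the Model

Call a model **two-sided** if $X$ takes both signs with positive probability. This is the main case. The function $M$ then has a unique real minimizer $s_*$. Put $\rho=M(s_*)$, and for $z>\rho$ let $s_-(z)<s_+(z)$ be the two real solutions of $M(s)=z$.

The function $\varphi(t)=M(s_*+it)/\rho$ is the characteristic function of a bounded, non-constant random variable $Y$ with mean zero. Equation (2) with $u=s_*$ reads

$$P_n=E_n+\rho^nr_n,\qquad r_n=\frac1{2\pi}\int_{\mathbb R}K(s_*+it)\varphi(t)^n\,dt, \tag{4}$$

where $E_n$ is an exponential sum with bases at least $\rho$.

We have $r_n\to0$. If $s_*\notin\mathbb Z$, this follows by dominated convergence, since $|\varphi|<1$ almost everywhere. If $s_*\in\mathbb Z$, applying (2) with $u=0$ to the model $(w_0,Y)$ gives

$$r_n=(-a)^{s_*}\big(\mathbb E\operatorname{sigmoid}(w_0+Y_1+\dots+Y_n)-\tfrac12\big),$$

which tends to zero by the central limit theorem.

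The sum $E_n$ displays only finitely many of the values $M(k)$. The others have to be found in the remainder.

**Definition 1.** The **signature** of a two-sided model is the function

$$D(z)=\sum_{k\in\mathbb Z:\ M(k)=z}\operatorname{sgn}(k-s_*)\,(-a)^k .$$

Each of these sums has at most two terms.

### 5.1 From the Curve to the Signature

**Proposition 2.** *For two-sided models:*

*(a) if $r_n$ decays exponentially, then $D\equiv0$;*

*(b) if $\rho=\tilde\rho$ and $r_n=\tilde r_n$ for all large $n$, then $D=\tilde D$.*

The usual saddle point expansions [Bahadur and Ranga Rao, 1960] need a lattice distribution or Cramér's condition. Both can fail when $R$ has just three values, because $\varphi$ can return arbitrarily close to $1$. Step 3 below removes the effect of these returns. It is in the spirit of uniqueness theorems for rapidly convergent series of rational functions [Ross and Shapiro, 2002]. Step 4 passes to the branches of $M^{-1}$, as is done for the polynomial moment problem [Pakovich and Muzychuk, 2009].

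*Proof.* **Step 1: averaging over the population size.** Put $\psi=1-\varphi$ and $L(t)=K(s_*+it)\psi(t)/2\pi$. Since $\psi(0)=0$, the function $L$ is holomorphic in a strip around $\mathbb R$, even when $s_*$ is an integer. It is $O(e^{-\pi|\operatorname{Re}t|})$ there. Define

$$F(\lambda)=e^{-\lambda}\sum_{n\ge0}(r_n-r_{n+1})\frac{\lambda^n}{n!}=\int_{\mathbb R}L(t)e^{-\lambda\psi(t)}\,dt .$$

In case (a), take $\tilde F$ and all its expansion coefficients below to be zero. In both cases $F-\tilde F$ decays exponentially as $\lambda\to\infty$.

**Step 2: expanding $F$.** On the real line $\operatorname{Re}\psi\ge0$, with equality exactly on the discrete group $\Lambda=\{t:\varphi(t)=1\}$. In a disc around $0$ we can write $\psi(u)=y_0(u)^2$, with $y_0$ conformal and $y_0'(0)>0$. Fix $\eta>0$ much smaller than this disc and the strip, such that $\operatorname{Re}\psi(u)>0$ for real $0<|u|\le2\eta$.

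For real $t$ we have $\mathbb E|1-e^{itY}|^2=2\operatorname{Re}\psi(t)$. So, for complex $|u|\le1$, the Cauchy–Schwarz inequality gives

$$|\psi(t+u)-\psi(u)|\le C\sqrt{\operatorname{Re}\psi(t)}. \tag{5}$$

For small $\varepsilon>0$, let $T\supseteq\Lambda$ be a maximal subset of $\{t\in\mathbb R:\operatorname{Re}\psi(t)\le\varepsilon\}$ whose points are more than $2\eta$ apart. By maximality and (5), $\operatorname{Re}\psi>\varepsilon$ outside the disjoint intervals $[t-\eta,t+\eta]$, $t\in T$. That region contributes $O(e^{-\varepsilon\lambda})$ to $F$.

Put $T'=T\setminus\Lambda$. Given any $H$, we can choose $\varepsilon$ so that the points of $T'\cup\{0\}$ are at least $H$ apart:

- If $\Lambda\neq\{0\}$, then $\psi$ is periodic, and $T'$ is empty for small $\varepsilon$.
- If $\Lambda=\{0\}$, then $\operatorname{Re}\psi$ has a positive minimum on $[2\eta,H]$. On the other hand, the triangle inequality in $L^2$ gives $\operatorname{Re}\psi(t-t')\le4\varepsilon$ for $t,t'\in T$.

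By (5) and Rouché's theorem, for each $t\in T$ the function $\psi(t+\cdot)$ has one critical point near $0$. Calling the critical value $v_t$, we can write

$$\psi(t+u)=v_t+y_t(u)^2 .$$

Here $|v_t|\le1$, and $y_t$ is conformal and uniformly close to $y_0$ on a fixed disc. For $t\in\Lambda$ we have $v_t=0$ and $y_t=y_0$. The path $y_t([-\eta,\eta])$ crosses the imaginary axis. At the crossing $y_t^2\le0$ and $\operatorname{Re}\psi\ge0$, so $\operatorname{Re}v_t\ge0$.

Let $u_t$ be the inverse of $y_t$, and put $f_t(y)=L(t+u_t(y))\,u_t'(y)$. The interval around $t$ contributes $e^{-\lambda v_t}\int f_t(y)e^{-\lambda y^2}dy$ to $F$. Replace this path by a real segment and two short vertical segments on which $\operatorname{Re}y^2$ has a positive lower bound. Taylor's theorem then gives, for every $m$ and all $\lambda\ge1$,

$$F(\lambda)=\sum_{t\in T}\sum_{j<m}b_{t,j}\,\lambda^{-j-1/2}e^{-\lambda v_t}+O(\lambda^{-m-1/2}). \tag{6}$$

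The coefficient $b_{t,j}$ is $\Gamma(j+\frac12)$ times the coefficient of $y^{2j}$ in $f_t$. Cauchy's estimates give $|b_{t,j}|\le C_je^{-\pi|t|}$, with $C_j$ independent of $t$ and $\varepsilon$. The local error terms carry the same factor $e^{-\pi|t|}$, so they can be summed over $T$.

**Step 3: discarding $T'$.** The numbers $\beta_j=\sum_{t\in\Lambda}b_{t,j}$ do not depend on $\varepsilon$. We claim that $\Delta_j=\beta_j-\tilde\beta_j$ is zero.

Fix $j$, put $m=j+2$, take $H>17m^2$, and choose $\varepsilon$ accordingly for both models. In this step $t$ ranges over the disjoint union of $T'$ and $\tilde T'$, and $c_{t,h}$ denotes $b_{t,h}$ or $-\tilde b_{t,h}$ respectively. By (6), the function

$$\sum_{h<m}\lambda^{m-1-h}\Big(\Delta_h+\sum_tc_{t,h}e^{-\lambda v_t}\Big)$$

is bounded on $[0,\infty)$. Its Laplace transform

$$G(z)=\sum_{h<m}(m-1-h)!\,\Big(\frac{\Delta_h}{z^{m-h}}+\sum_t\frac{c_{t,h}}{(z+v_t)^{m-h}}\Big)$$

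is therefore $O(1/z)$ for real $z>0$.

For small $\delta>0$, let $G_\delta$ be the rational function obtained by keeping only the $t$ with $|t|\le m\log(1/\delta)$. The number kept is $N\le4m\log(1/\delta)/H$. For real $z\ge\delta^2$, the discarded terms total $O(\delta^{\pi m-2m})=O(1)$. So $G_\delta(z)=O(1/z)$ on $[\delta^2,1]$, uniformly in $\delta$.

Consider the numbers $\tau=\delta,\delta/8,\delta/8^2,\dots$ that are at least $\delta^2$. The intervals $(\tau/2,4\tau)$ are disjoint, and there are more than $N$ of them. Choose one that contains no kept $|v_t|$.

Write $G_\delta=U/V$ with $V(z)=z^m\prod_t(z+v_t)^m$. Both polynomials have degree at most $d=m(N+1)$. On the annulus $\tau\le|z|\le2\tau$, the modulus of each linear factor of $V$ varies by a factor of at most $5$.

Bernstein's growth inequality says that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, has modulus at most $(|\zeta|+\sqrt{|\zeta|^2+1})^d$ at $\zeta\in\mathbb C$. After rescaling, it gives $\max_{|z|=\tau}|U|\le11^d\max_{[\tau,2\tau]}|U|$. Hence

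$$\Big|\frac1{2\pi i}\oint_{|z|=\tau}zG_\delta(z)\,dz\Big|=O(55^d\tau)=O\big(\delta^{\,1-4m^2\log55/H}\big).$$

Since $4\log 55<17$, this tends to zero with $\delta$.

By the residue theorem, the same integral equals

$$\Delta_j+\sum_{t\text{ kept},\ |v_t|<\tau}(c_{t,j}-v_tc_{t,j+1}).$$

The sum has modulus at most $C'_je^{-\pi H}$, with $C'_j$ independent of $\delta$ and $H$. Letting $\delta\to0$ and then $H\to\infty$ gives $\Delta_j=0$.

**Step 4: analytic continuation.** Put $K_\Lambda(s)=\sum_{t\in\Lambda}K(s+it)$. Near the real axis, $K_\Lambda-K$ is holomorphic. The numbers $\beta_j$ determine the even part of

$$f(y)=\sum_{t\in\Lambda}f_t(y)=\frac1{2\pi}K_\Lambda(s_*+iu_0(y))\,y^2u_0'(y).$$

We have $M(s_*+iu_0(y))=\rho(1-y^2)$. So, for small $\xi>0$ and $z=\rho(1+\xi^2)$, we have $s_*+iu_0(\mp i\xi)=s_\pm(z)$. Differentiating in $\xi$ and substituting gives

$$f(i\xi)+f(-i\xi)=-\frac{\rho\xi^3}{\pi}J(z),\qquad J=K_\Lambda(s_+)\,s_+'-K_\Lambda(s_-)\,s_-' .$$

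Thus, on an interval to the right of $\rho$, we have $J=0$ in case (a) and $J=\tilde J$ in case (b). The function $J$ is meromorphic in a neighbourhood of the whole ray $(\rho,\infty)$, and its residue at $z$ is $D(z)$. The identity theorem finishes the proof. □

### 5.2 Shared Values

When $a=1$, the signature records the values $M(k)$ without revealing which $k$ each came from. To sort them out, we show that two moment generating functions cannot share many values by accident. The proof uses the extrapolation technique of transcendence theory, and is related to the counting of integer points on analytic curves [Bombieri and Pila, 1989].

**Proposition 3.** *Let $A$ and $B$ be moment generating functions of bounded random variables with positive essential suprema. Let $S$ be a set of positive integers of positive upper density. Suppose that for each $k\in S$ there is a positive integer $l_k$ with $A(k)=B(l_k)$. Then there are $\alpha>0$ and $\beta\in\mathbb R$ such that $A(s)=B(\alpha s+\beta)$ for all $s$, and $l_k=\alpha k+\beta$ for all large $k\in S$.*

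*Proof.* Let the two essential suprema be $x$ and $x/\alpha$. Put $m_1(s)=e^{-xs}A(s)$ and $m_2(s)=e^{-xs}B(\alpha s)$. Each has the form $\mathbb E e^{-sZ}$ with $Z$ bounded and of essential infimum $0$. So $|m_i(s)|\le m_i(\operatorname{Re}s)$, $m_i$ is non-increasing on $\mathbb R$, and $(\log m_i)'(s)\to0$ as $s\to+\infty$. For real $b$, define

$$g_b(s)=m_1(s)-e^{xb}m_2(s+b)=e^{-xs}\big(A(s)-B(\alpha(s+b))\big).$$

We must show that some $g_b$ vanishes identically.

For large real $s$, define $b(s)$ by $A(s)=B(\alpha(s+b(s)))$ with $s+b(s)>0$. Implicit differentiation gives $b'(s)\to0$, so $b(s)=o(s)$. For large $k\in S$ we have $\alpha(k+b(k))=l_k$.

Some difference $h\ge1$ occurs infinitely often between elements of $S$. Since $l_{k+h}-l_k\to\alpha h$ along these pairs, $d=\alpha h$ is an integer. Therefore $b(k)\in d^{-1}\mathbb Z$ for all large $k\in S$.

The derivative of $\log B(\alpha s)$ tends to $x>0$. So there is $\theta>0$ such that, whenever $s$ and $s+b$ are both large,

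$$|g_b(s)|\le\theta\,m_1(s)\quad\Longrightarrow\quad|b-b(s)|<1/d. \tag{7}$$

**Step 1: some $g_b$ has many zeros.** There are $\delta>0$ and arbitrarily large powers of two $N$ with $|S\cap[N,2N)|\ge\delta N$. Repeatedly keeping the denser half gives nested intervals $W_\ell$ of lengths $\ell=N,N/2,\dots,1$, with $|S\cap W_\ell|\ge\delta\ell$. Let $k_0$ be the element of $S\cap W_1$, and put $b=b(k_0)=o(N)$.

We claim that, for large $N$, we have $b(k)=b$ on $S\cap W_\ell$ for all $\ell\le N/8$. Fix a power of two $\ell_0$ with $2^{1-\delta\ell_0/2}\le\theta$. For $\ell\le\ell_0$ the claim holds because $b'\to0$ and the values lie in $d^{-1}\mathbb Z$.

Suppose it holds for some $\ell$ with $\ell_0\le\ell\le N/16$. Then $g_b$ has at least $\delta\ell$ zeros in $W_\ell$. Let $\kappa$ be the supremum of $|(\log m_i)'|$ on $[N/2,\infty)$ over $i=1,2$, so $\kappa\to0$ as $N\to\infty$. The two terms of $g_b$ are equal at $k_0$. Hence $|g_b|\le2m_1(k_0)e^{5\kappa\ell}$ on the circle $|s-k_0|=5\ell$.

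Each zero in $W_\ell$ is at least $4\ell$ from this circle and at most $2\ell$ from any $s\in W_{2\ell}$. Dividing out these zeros and applying the maximum principle gives, for $s\in W_{2\ell}$,

$$|g_b(s)|\le2m_1(k_0)e^{5\kappa\ell}2^{-\delta\ell}\le2m_1(s)e^{7\kappa\ell}2^{-\delta\ell}\le\theta m_1(s).$$

By (7), $b(k)=b$ on $S\cap W_{2\ell}$. This proves the claim, so $g_b$ has at least $\delta N/8$ zeros in $[N,2N)$.

**Step 2: $b$ stays bounded as $N$ grows.** On $\operatorname{Re}s\ge0$ we have $|g_b(s)|\le2e^{C|b|}$ for a constant $C>0$. Divide $g_b$ by the factors $(k-s)/(k+s)$ belonging to the zeros $k$ just found. These factors have modulus $1$ on the imaginary axis and are at most $e^{-s/N}$ for $0\le s\le N$. The maximum principle for bounded functions on a half-plane gives

$$|g_b(s)|\le2e^{C|b|-\delta s/8}\qquad(0\le s\le N).$$

Suppose $|b|\to\infty$ along a subsequence of $N$, and take $s=(2+16C/\delta)|b|$. Eventually $s\le N$, and both $s$ and $s+b$ tend to infinity. Since $m_1(s)=e^{-o(s)}$, we get $|g_b(s)|\le2e^{-\delta s/16}\le\theta m_1(s)$. Now (7) gives $|b|\le|b(s)|+1=o(|b|)$, a contradiction.

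So one value $b\in d^{-1}\mathbb Z$ occurs for infinitely many $N$. For this value, $g_b$ is bounded on the right half-plane and has positive integer zeros with $\sum1/k=\infty$. This violates the Blaschke condition [Garnett, 2007] unless $g_b\equiv0$. Take $\beta=\alpha b$. Then $b(s)=b$ for all large $s$, which gives the formula for $l_k$. □

### 5.3 From the Signature to the Model

**Proposition 4.** *For two-sided models:*

*(a) $D\equiv0$ if and only if $a=1$ and $M$ is symmetric about an integer.*

*(b) If $D=\tilde D\not\equiv0$, then either the models are equal, or $a=\tilde a=1$ and one of the following holds: $\tilde M(s)=M(s+c)$ with $c$ an even integer, or $\tilde M(s)=M(c-s)$ with $c$ an odd integer.*

*Proof.* The signature is unbounded exactly when $a\ne1$. We treat the two cases separately.

**The case $a\ne1$.** Part (a) is clear. In part (b) we also have $\tilde a\neq1$. Negating a model changes $D$ to $-D$, so we may assume $a>1$. The large $z$ with $|D(z)|>1$ are exactly the values $M(k)$ for large positive $k$, and $D(M(k))=(-a)^k+o(1)$. We list these points in increasing order for both models.

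If $\tilde a<1$, matching the two lists gives an integer $m$ with

$$-(-1/\tilde a)^{k+m}=(-a)^k+o(1).$$

This forces $1/\tilde a=a$ and $(-a)^m=-1$, which is impossible.

So $\tilde a>1$, and for some integer $m$ and all large $k$,

$$\tilde M(k+m)=M(k),\qquad(-\tilde a)^{k+m}=(-a)^k+o(1).$$

This forces $\tilde a=a$ and $m=0$. Hence $M$ and $\tilde M$ agree at all large integers, and the models are equal.

**The case $a=1$.** If $M$ is symmetric about an integer, the terms of $D$ cancel in pairs and $D\equiv0$. Suppose it is not. We claim that the positive integers $k$ with $D(M(k))=0$ have density zero.

Otherwise Proposition 3 applies to $M(s)$ and $M(-s)$, and gives $M(s)=M(-\alpha s-\beta)$. The support of $X$ is then $-\alpha$ times itself, so $\alpha=1$, and $\beta=l_k-k$ is an integer. The terms for $k$ and $-k-\beta$ cancel only if $\beta$ is even. But then $M$ is symmetric about the integer $-\beta/2$. This proves the claim, and with it (a).

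Let $x_\pm$ be the essential supremum of $\pm X$. Counting the integers with $M(k)\le Z$ and using the claim, we get

$$\sum_{z\le Z}|D(z)|\sim\Big(\frac1{x_+}+\frac1{x_-}\Big)\log Z . \tag{8}$$

Now let $D=\tilde D\not\equiv0$, so $\tilde a=1$ as well. For positive $k$ outside a set of density zero, $\tilde D(M(k))\ne0$, and so $M(k)=\tilde M(l)$ for an integer $l$. On a subset of positive upper density, $l$ has a fixed sign. Proposition 3, applied with $\tilde M(s)$ or $\tilde M(-s)$, gives

$$M(s)=\tilde M(\alpha s+\beta),\qquad\alpha\neq0,$$

with $l=\alpha k+\beta$ for the large $k$ in that subset.

The support of $X$ is $\alpha$ times that of $\tilde X$. Comparing (8) for the two models gives $|\alpha|=1$, so $\beta$ is an integer. A non-zero value of a signature with $a=1$ has the sign of each of its terms. Therefore $(-1)^k=\alpha(-1)^{\alpha k+\beta}$, that is, $\alpha=(-1)^\beta$. These are the two alternatives in (b). □

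### 5.4 Completing the Classification

*Proof of (a) ⇒ (c) in Proposition 1.* We first record an observation.

(∗) *If the curve of a two-sided model equals an exponential sum plus $O(\theta^n)$, where $0<\theta<\rho$, then $D\equiv0$ and the curve is the exponential sum (3).*

To see this, move the terms with base less than $\rho$ into the error. What remains differs from $E_n$ by $o(\rho^n)$, and so equals $E_n$. Thus $r_n$ decays exponentially, and Propositions 2(a) and 4(a) apply.

The bases in (3) are $M(1)>\dots>M(m)$, all less than $1$, when $m\ge1$. They are $1=M(0)>M(-1)>\dots>M(m)$ when $m\le0$. So a tail of such a curve determines $m$ and the values $M(k)$ from $0$ to $m$, and by symmetry from $0$ to $2m$.

Now suppose that $P_n=\tilde P_n$ for large $n$.

**Case 1: one model is neither two-sided nor has weight identically zero.** By exchanging and negating the models, assume $\tilde X\le0$ and $\tilde X\not\equiv0$. Then $\tilde M$ is strictly decreasing. For each $m\ge1$, equation (2) with $u=m+\frac12$ gives

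$$\tilde P_n=-\sum_{k=1}^m(-\tilde a)^k\tilde M(k)^n+o(\tilde M(m)^n). \tag{9}$$

Suppose the other model is two-sided. If some $\tilde M(m)<\rho$, then $P_n$ is an exponential sum by (∗). Otherwise $P_n=E_n+o(\tilde M(m)^n)$ for every $m$. Either way, (9) makes every $\tilde M(k)$ a base of one fixed exponential sum, which is impossible.

So the other model is not two-sided. Since $P_n\to0$, it has $X\le0$ and $X\not\equiv0$. Comparing the two expansions (9) gives $a=\tilde a$ and $M(k)=\tilde M(k)$ for all $k\ge1$. The models are equal.

**Case 2: Case 1 does not apply, and one weight, say $\tilde X$, is identically zero.** If $X\equiv0$ too, the biases agree. If $X$ is two-sided, then (∗) applies, and the only base in (3) is $1$. So $m=0$, the curve is $1/2$, and both biases vanish. This is (c) with $c=0$.

**Case 3: both models are two-sided.** Say $\rho\ge\tilde\rho$. If $\rho>\tilde\rho$, apply (∗) to the first model and then to the second, to get $D=\tilde D\equiv0$. If $\rho=\tilde\rho$, then (4) gives $E_n=\tilde E_n$ and $r_n=\tilde r_n$ for large $n$, so $D=\tilde D$ by Proposition 2(b).

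If the common signature is zero, both curves have the form (3). The remark on its bases gives (c) with $c=2m$. Otherwise, unless the models are equal, Proposition 4(b) leaves two possibilities, both with zero biases.

Suppose $\tilde M(s)=M(s+c)$ with $c$ even and non-zero. Then $M(c)=M(0)=1$ and $\tilde P_n=I_n(c+\frac12)$. In (2) with $u=c+\frac12$, exactly one base equals $1$, and the others are smaller by strict convexity. So $|P_n-\tilde P_n|\to1$, a contradiction.

Suppose $\tilde M(s)=M(c-s)$ with $c$ odd. Again $M(c)=M(0)$. Subtracting the two instances of (2) with $u=c/2$ gives

$$\sum_{k\text{ strictly between }0\text{ and }c}(-1)^kM(k)^n=0$$

for large $n$. So the largest value of $M$ in this range, if the range is non-empty, occurs at least twice. By strict convexity it occurs at the two ends. These two terms cancel, and we can remove them and repeat. Hence $M(k)=M(c-k)=\tilde M(k)$ for all $k$ from $0$ to $c$, which is (c). □

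## 6 Consequences

### 6.1 Flat and Sigmoid Curves

**Proposition 5.** *An RLR curve equals $\operatorname{sigmoid}(b+\gamma n)$ for all large $n$ if and only if either $w_0=b$ and $X\equiv\gamma$, or $w_0=b=\gamma=0$ and $X$ has the same distribution as $-X$.*

*Proof.* Both alternatives clearly give this curve. Conversely, apply Proposition 1 with the second model $\tilde w_0=b$, $\tilde X\equiv\gamma$. If the models differ, both biases vanish. For $c=0$ we obtain the second alternative. For $c\ne0$ we have $\tilde M(c)=1$, so $\tilde M\equiv1$. Then $M\equiv1$ as well: directly if $c$ is odd, and because $M$ equals $1$ at three points if $c$ is even. So the models do not differ after all. □

Thus $P(q)$ is independent of population size only when the individuals have no effect, or when symmetry holds it at $1/2$. In all other cases where $Q$ depends on the value of $R$, no MLN of the form in Example 1 matches even this one marginal at all large sizes.

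### 6.2 Boolean Parents and Phase Transitions

**Proposition 6.** *Two distinct models with Boolean parents have the same curve if and only if both biases are zero and either $X$ and $\tilde X$ are both symmetrically distributed, or $\tilde M(s)=M(c-s)$ with $c=\pm1$.*

*Proof.* Both alternatives satisfy condition (c) of Proposition 1. Conversely, suppose (c) holds with $c$ odd. Then $M(s)-M(c-s)$ is a non-zero combination of at most four real exponentials, so it has at most three real zeros. It vanishes at $|c|+1$ integers, so $c=\pm1$.

Suppose instead that $c=2m\ne0$. Symmetry about $m$ forces $X=\pm w$ for some $w\ge0$, where the positive sign has probability $\operatorname{sigmoid}(-cw)$. Then $M(m)=1/\cosh(mw)$ determines $w$, so the models are equal. This leaves $c=0$. □

The second alternative requires $M(1)=1$ or $M(-1)=1$. These are exactly the phase transitions of the two MLNs in Example 1.

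### 6.3 Finitely Many Population Sizes

**Proposition 7.** *For each $v$ there is $N(v)$ such that any two models whose parents take at most $v$ values, and whose curves agree for $n\le N(v)$, satisfy condition (c) of Proposition 1.*

*Proof.* Each $P_n$ is a rational function of $a$, the $v$ prior probabilities and the $v$ exponentiated weights, with a denominator that is positive on all models. So $P_n=\tilde P_n$ is a polynomial equation in the parameters of the two models. By Hilbert's basis theorem, finitely many of these equations imply all the others. □

This argument gives no explicit bound on $N(v)$.

## 7 Beyond Bounded Weights

Some assumption on the tails of $X$ is necessary.

**Proposition 8.** *For every $w_0\ne0$ there are two distinct distributions for $X$, each with all moments finite, that give the same curve.*

*Proof.* We use the identity $\operatorname{sigmoid}(y)=\frac12+\int_0^\infty\sin(ty)/\sinh(\pi t)\,dt$. For symmetric, integrable $X$ with characteristic function $\phi$, it gives

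$$P_n=\frac12+\int_0^\infty\phi(t)^n\,\frac{\sin w_0t}{\sinh\pi t}\,dt. \tag{10}$$

Choose an open interval in $(1,\infty)$ on which the kernel $\sin(w_0t)/\sinh(\pi t)$ is positive, and use an antiderivative of the kernel as a coordinate on it. Let $\chi_1$ and $\chi_2$ be two distinct translates, in this coordinate, of a real smooth bump, both supported in the interval. Extend them to even functions on $\mathbb R$. For $n\geq1$, the integral of $\chi_i^n$ against the kernel does not depend on $i$.

Let $h_i$ be the even Schwartz function with Fourier transform $\chi_i$. It has integral zero. Put $h(x)=\sup_{|u-x|\le1}(|h_1(u)|+|h_2(u)|)$. Convolve $h$ with a non-zero, non-negative, even Schwartz function whose Fourier transform is supported in $[-1,1]$, and normalize. The result is an even density $f$ with all moments finite. It has $\hat f$ supported in $[-1,1]$, and $f\ge\varepsilon|h_i|$ for some $\varepsilon>0$.

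So $f+\varepsilon h_1$ and $f+\varepsilon h_2$ are distinct probability densities. Since $\hat f$ and $\chi_i$ have disjoint supports, the $n$th powers of their characteristic functions are $\hat f^{\,n}+\varepsilon^n\chi_i^n$ for $n\ge1$. By (10) the curves agree. □

We do not know whether Proposition 1 holds whenever $M$ is finite on the whole real line, which would include Gaussian weights. The question is also open for features of several individuals, such as $r(x)\wedge r(y)$, where the total weight is no longer a random walk.

## 8 Conclusion

The dependence of relational logistic regression on population size is rich enough to encode the model.

- With bounded weights and a non-zero bias, the predictions for one query at large sizes determine the bias and the distribution of the weights, although no individual is observed.
- With zero bias, the only ambiguities are the reflections and symmetries listed in Proposition 1.
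- The MLN with the same conditional probability reveals two numbers, however many parameters it has.

These results concern exact probabilities. How many population sizes, and how many groups of each size, are needed to estimate a model to a given accuracy remains open.

## References

Bahadur, R.R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*, 31: 1015–1027.

Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59: 337–357.

Buchman, D. and Poole, D. (2015). Representing aggregators in relational probabilistic models. In *Proc. AAAI-15*.

Chaumont, L. and Doney, R. (2020). On distributions determined by their upward, space-time Wiener–Hopf factor. *Journal of Theoretical Probability*, 33. arXiv:1702.00067.

Davezies, L., D'Haultfœuille, X., and Fougère, D. (2009). Identification of peer effects using group size variation. *The Econometrics Journal*, 12: 397–413.

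Garnett, J.B. (2007). *Bounded Analytic Functions*. Springer.

Jaeger, M. and Schulte, O. (2018). Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564.

Kazemi, S.M., Buchman, D., Kersting, K., Natarajan, S., and Poole, D. (2014). Relational logistic regression. In *Proc. KR-2014*.

Kwaśnicki, M. (2020). Random walks are determined by their trace on the positive half-line. *Annales Henri Lebesgue*, 3. arXiv:1902.08481.

Pakovich, F. and Muzychuk, M. (2009). Solution of the polynomial moment problem. *Proceedings of the London Mathematical Society*, 99: 633–657.

Poole, D., Buchman, D., Natarajan, S., and Kersting, K. (2012). Aggregation and population growth: The relational logistic regression and Markov logic cases. In *UAI Workshop on Statistical Relational AI*.

Poole, D., Buchman, D., Kazemi, S.M., Kersting, K., and Natarajan, S. (2014). Population size extrapolation in relational probabilistic modelling. In *Proc. Scalable Uncertainty Management*.

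Ross, W.T. and Shapiro, H.S. (2002). *Generalized Analytic Continuation*. American Mathematical Society.

Weitkämper, F. (2021). Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140.
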